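# Controllability and spans for smooth linear systems with arbitrary delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong, Sobociński and Rapisarda showed that a finite-dimensional discrete-time linear system is controllable exactly when its diagram can be rewritten as a span. This is the categorical form of Willems' theorem on image representations. It rests on the algebra of a principal ideal domain, which is unavailable for continuous-time systems with incommensurate delays.

We prove that the characterisation needs no finite-dimensionality. A closed, linear, shift-invariant space of smooth signals $\mathbb R\to\mathbb R^q$ is controllable if and only if it is the image of a matrix of compactly supported distributions, and this matrix can be chosen idempotent. No defining equations are assumed. Such a system need not be flat, and we identify the only obstruction.

We then treat signal flow graphs with integrators and several delays, acting on smooth signals. For each graph and almost every choice of delay lengths, internal variables can be eliminated, and controllability is equivalent both to flatness and to the pointwise rank test. For graphs with rational gains, it is decidable whether controllability, or equality of behaviours, holds for almost all delay lengths.

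## 1. Introduction

This paper asks how much of the structure theory of linear time-invariant systems survives in infinite dimensions. The difficulty is already visible in a system with two terminals, which requires two moving integrals to agree:

$$\int_{t-\tau_1}^{t} w_1=\int_{t-\tau_2}^{t} w_2. \tag{1}$$

Its signal flow graph uses two integrators and two delays. Writing $f_j=(1-e^{-\tau_js})/s$, it is the cospan $f_1w_1=f_2w_2$.

If $\tau_2/\tau_1$ is irrational, then $f_1$ and $f_2$ have no common zero. The finite-dimensional theory suggests that (1) is then controllable and equals the span $w_1=f_2\ell$, $w_2=f_1\ell$. But if $\tau_2/\tau_1$ is a Liouville number, (1) is not controllable, and the trajectories of this span do not even form a closed set. Examples of this kind are known [VZ, GVZ].

In discrete time such problems cannot occur. There, Fong, Sobociński and Rapisarda [FSR] identify systems with corelations of matrices over $\mathsf k[s,s^{-1}]$. Building on Willems [Wi], they identify controllable systems with spans, and use this to reason about interconnections. In continuous time, Gluesing-Luerssen [Gl] and Rocha and Willems [RW] proved that controllable systems are images when all delays are multiples of a single one.

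For general convolution equations, Vettori and Zampieri [VZ] related the pointwise rank test to being the *closure* of an image. Yamamoto and Willems [YW, Ya] obtained image representations for pseudorational systems, using a distributional notion of controllability. To our knowledge, the general question of whether controllability implies an image representation has remained open; see [VZ, GVZ].

We answer it for every closed system of smooth signals. Since no equations are given, the span must be built from trajectories. Controllability lets us cut off each exponential trajectory, which yields a compactly supported trajectory adapted to one frequency. Random sums of these work at all frequencies at once, with bounds strong enough for Hörmander's corona theorem.

The contributions, all for smooth signals on the time axis $\mathbb R$, are:

- a proof that a closed linear time-invariant system is controllable iff it is a span, iff it is the image of an idempotent (Theorem 4.2);
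- a classification of these systems by a rank and a rank one projective module, with a controllable system that is not flat (§4.3);
- a necessary and sufficient condition for a regular interconnection of two such systems to be controllable (Corollary 4.8);
- for almost all delay lengths, an elimination theorem and a normal form for signal flow graphs, with decision procedures when the gains are rational (Theorem 5.4, Corollary 5.5);
- for almost all delay lengths, finite spectrum assignment for retarded systems that pass the rank test (Corollary 5.6).

The matrices we construct may contain distributed delays. System (1) shows that "almost all" cannot be replaced by "all" in Theorem 5.4.

**Structure of the paper.** After recalling the analytic background in §2, we introduce behaviours and their frequency fibres in §3. We characterise controllability in §4 and treat signal flow graphs in §5. Two elementary estimates are proved in the appendix.

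## 2. Preliminaries

Let $\mathcal E=C^\infty(\mathbb R,\mathbb R)$, with the Fréchet topology of locally uniform convergence of all derivatives. Let $\mathcal A$ be the ring of real compactly supported distributions, acting on $\mathcal E$ by convolution. Put

$$\rho(s)=(2+|s|)\,e^{|\operatorname{Re}s|}\qquad(s\in\mathbb C).$$

We write $u\lesssim v$ if $u(s)\le\rho(s)^Cv(s)$ for a constant $C$ independent of $s$. Note that

$$\rho(s)\ge 2+|s|,\qquad \rho(s')\le\rho(s)^4\quad\text{if }|s-s'|\le1. \tag{2}$$

By the Paley–Wiener–Schwartz theorem, the Laplace transform identifies $\mathcal A$ with the integral domain of entire functions satisfying $f(\bar s)=\overline{f(s)}$ and $|f|\lesssim1$. Thus $s$ is differentiation, $e^{-\tau s}$ is delay by $\tau$, and $f$ sends $e^{\lambda t}$ to $f(\lambda)e^{\lambda t}$.

We use the following standard facts.

- The continuous linear maps $\mathcal E^q\to\mathcal E^p$ that commute with shifts are the $p\times q$ matrices over $\mathcal A$. They form a prop $\mathsf{Mat}\,\mathcal A$.
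- Closed shift-invariant subspaces of $\mathcal E^q$ are $\mathcal A$-submodules.
- If $|f_j-f|\le\varepsilon_j\rho^C$ with $\varepsilon_j\to0$, then $f_jw\to fw$ for each $w\in\mathcal E$.
- If $f\in\mathcal A$, then $|f'|\lesssim1$, by (2) and Cauchy's estimate.
- By Hadamard's theorem, the zero-free elements of $\mathcal A$ are the functions $ce^{as}$ with $a$ real and $c$ real and nonzero. These are exactly the units.

We also need two classical theorems.

**Theorem 2.1 (Hörmander [Hö]).** *Elements $f_1,\dots,f_k$ generate the unit ideal of $\mathcal A$ iff $\max_j|f_j|\gtrsim1$. The same holds for the ring $\mathcal A_+$ obtained by replacing $\rho$ throughout with $\rho_+(s)=(2+|s|)e^{\max(0,-\operatorname{Re}s)}$.*

Hörmander works with complex coefficients; symmetrising a Bézout identity makes it real. The ring $\mathcal A_+$ consists of the causal elements of $\mathcal A$, those supported in $[0,\infty)$.

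An **exponential polynomial** is a finite sum $\sum p_j(s)e^{-\theta_js}$ with $p_j\in\mathbb R[s]$ and $\theta_j\in\mathbb R$. A matrix over $\mathcal A$ is **surjective** if it is so as a map $\mathcal E^q\to\mathcal E^p$.

**Theorem 2.2 (Ehrenpreis [Eh]).** *Every nonzero exponential polynomial is surjective.*

Divisors of surjective elements are surjective. By the adjugate formula, so is any $p\times q$ matrix with a surjective $p\times p$ minor.

## 3. Linear time-invariant behaviours

**Definition 3.1.** A **behaviour** is a closed, shift-invariant linear subspace $\mathscr B\subseteq\mathcal E^q$. It is **controllable** if for all $w,w'\in\mathscr B$ there are $T>0$ and $w''\in\mathscr B$ with $w''(t)=w(t)$ for $t\le0$ and $w''(t)=w'(t-T)$ for $t\ge T$.

As in [FSR], one may divide the terminals into a domain and a codomain. A cospan $\xrightarrow{A}\xleftarrow{B}$ in $\mathsf{Mat}\,\mathcal A$ then denotes $\ker(A\;\,{-B})$, and a span denotes the joint image of its legs. The division plays no part in our arguments. So we call $\mathscr B$ a **cospan** if it is the kernel of a matrix, and a **span** if it is the image of one.

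**Lemma 3.2.** *If $R$ is surjective and $\ker R\subseteq\ker R'$, then $R'=XR$ for a matrix $X$ over $\mathcal A$.*

*Proof.* The map $Rw\mapsto R'w$ is well defined and commutes with shifts. It is continuous by the open mapping theorem. ∎

Write $\mathscr B_{\mathbb C}=\mathscr B+i\mathscr B$. The **fibres** and the **module of sections** of $\mathscr B$ are

$$K(s)=\{a\in\mathbb C^q: ae^{st}\in\mathscr B_{\mathbb C}\},\qquad \mathcal M=\{f\in\mathcal A^q: f\mathcal E\subseteq\mathscr B\}.$$

If $f\in\mathcal M$, then $f(s)\in K(s)$ for all $s$. Every compactly supported $\mu\in\mathscr B$, viewed as a distribution, lies in $\mathcal M$. Indeed, $\mu*\phi\in\mathscr B$ for compactly supported smooth $\phi$, and such $\phi$ are dense in $\mathcal E$.

Say that $\mathscr B$ **has cut-offs** if for each $w\in\mathscr B$ there are $T>0$ and $v\in\mathscr B$ with

$$v=w\text{ on }(-\infty,-T],\qquad v=0\text{ on }[T,\infty). \tag{3}$$

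Controllable behaviours have cut-offs. The property passes to direct sums and to images under matrices.

**Lemma 3.3.** *Suppose the behaviour $\mathscr B$ has cut-offs.*

1. *Compactly supported trajectories are dense in $\mathscr B$.*
2. *There is a constant $C$ such that, for each $\lambda\in\mathbb C$ and each unit vector $a\in K(\lambda)$, some $f\in\mathcal M+i\mathcal M$ satisfies*
$$f(\lambda)=a,\qquad |f(s)|\le\rho(\lambda)^C\rho(s)^C\quad\text{for all }s.$$
3. *The dimension of $K(s)$ does not depend on $s$. We call it the **rank** of $\mathscr B$.*

*Proof.* For each positive integer $T$, the pairs $(w,v)\in\mathscr B_{\mathbb C}^2$ satisfying (3) form a Fréchet space. The images of these spaces under the first projection cover $\mathscr B_{\mathbb C}$. By Baire's theorem one image is not meagre, so the corresponding projection is onto and open. Fix this $T$.

(1) Let $w\in\mathscr B$ and $L>0$. By shift-invariance, some $v_1\in\mathscr B$ equals $w$ up to time $L$ and vanishes after $L+2T$. Likewise, some $v_2\in\mathscr B$ equals $w$ up to $-L-2T$ and vanishes after $-L$. Then $v_1-v_2$ has compact support and equals $w$ on $[-L,L]$.

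(2) By openness there are constants $N$ and $c$ such that each $w=ae^{\lambda t}$ has a cut-off $v$ with

$$\sup_{[-T,T]}|v|\le c\,\|w\|_{C^N[-N,N]}\le c\,\rho(\lambda)^N.$$

The trajectory $\lambda v-v'\in\mathscr B_{\mathbb C}$ is supported in $[-T,T]$. Integrating by parts, its Laplace transform is

$$f(s)=a\,e^{(s-\lambda)T}+(\lambda-s)\int_{-T}^{T}v(t)e^{-st}\,dt.$$

This has the required properties.

(3) Since $\mathscr B$ is closed, so is $\{(s,a):a\in K(s)\}$. Hence $\dim K$ is upper semicontinuous. By (2), a basis of any fibre extends to continuous sections, so $\dim K$ is also lower semicontinuous. ∎

## 4. Controllability

### 4.1 General position

Lemma 3.3 provides a different section for each frequency. The next lemma merges them. It is an analytic counterpart of Serre's splitting theorem [Se]: a generic section of a rank two bundle over a curve has no zeros. Here we need a lower bound at infinity as well.

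**Lemma 4.1.** *Let $f_1,f_2,\ldots\in\mathcal A^q$ be a finite or infinite family with $|f_j|\le c_j\rho^C$ and $\sum c_j<\infty$. Suppose that $\sup_{j,k}|f_j\wedge f_k|\gtrsim1$. Then there are $\xi_j,\eta_j\in[0,1]$ and a row $G\in\mathcal A^{1\times q}$ such that*

$$F=\sum_j(\xi_j+\eta_js)f_j\quad\text{satisfies}\quad GF=1.$$

*Proof.* Every choice of coefficients gives $F\in\mathcal A^q$. Choose them independently and uniformly at random, and put $\zeta_j=\xi_j+\eta_js$.

Fix $s=x+iy$ with $y\neq0$, and choose $j,k$ with $|f_j(s)\wedge f_k(s)|\gtrsim1$. This wedge is the product of the two singular values of $(f_j(s)\;f_k(s))$. The larger is $\lesssim1$, so the smaller is $\gtrsim1$.

Condition on the coefficients with other indices. Projecting orthogonally onto the plane spanned by $f_j(s)$ and $f_k(s)$ gives constants $b_j,b_k\in\mathbb C$ with

$$|F(s)|^{-5/2}\lesssim|\zeta_j-b_j|^{-5/4}\,|\zeta_k-b_k|^{-5/4}.$$

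For any $b\in\mathbb C$,

$$|\zeta_j-b|^{-5/4}\le|\xi_j+\eta_jx-\operatorname{Re}b|^{-7/8}\;|\eta_jy-\operatorname{Im}b|^{-3/8}.$$

Integrating first in $\xi_j$ and then in $\eta_j$ bounds the expectation of this by an absolute constant times $|y|^{-3/8}$. Therefore

$$\mathbb E\,|F(s)|^{-5/2}\lesssim|y|^{-3/4}.$$

The function $|y|^{-3/4}\rho^{-3}$ is integrable over $\mathbb C$. So for some $C_1$ and some choice of the coefficients, which we now fix,

$$J=\int_{\mathbb C}|F|^{-5/2}\rho^{-C_1}\,dx\,dy<\infty.$$

Suppose $|F(s_0)|\le\delta$ with $0<\delta\le1$. Since $|F'|\lesssim1$, we have $|F|\le2\delta$ on the disc of radius $\delta\rho(s_0)^{-C_2}$ about $s_0$. This disc contributes at least $\delta^{-1/2}\rho(s_0)^{-C_3}$ to $J$, with $C_2,C_3$ independent of $s_0$ and $\delta$. Hence $\delta\ge J^{-2}\rho(s_0)^{-2C_3}$.

Thus $|F|\gtrsim1$, and Theorem 2.1 gives $G$. ∎

### 4.2 A categorical characterisation

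**Theorem 4.2.** *For a behaviour $\mathscr B\subseteq\mathcal E^q$, the following are equivalent.*

1. *$\mathscr B$ is controllable.*
2. *$\mathscr B$ has cut-offs.*
3. *$\mathscr B=\operatorname{im}P$ for an idempotent matrix $P$ over $\mathcal A$.*
4. *$\mathscr B$ is a span.*
5. *$\mathcal E^q=\mathscr B\oplus\mathscr C$ for some behaviour $\mathscr C$.*

*If these hold and $\mathscr B$ has rank $m$, then $\mathscr B$ is the image of a matrix with at most $m+1$ columns.*

*Proof.* The implications (1)⇒(2), (3)⇒(4) and (3)⇒(5) are immediate. For (5)⇒(3), the projection onto $\mathscr B$ commutes with shifts and is continuous by the closed graph theorem.

For (4)⇒(1), let $\mathscr B=\operatorname{im}M$ with $M$ supported in $[-L,L]$, and put $T=2L+1$. Given $M\ell$ and $M\ell'$, choose a smooth $\ell''$ equal to $\ell(t)$ for $t\le L$ and to $\ell'(t-T)$ for $t\ge L+1$. Then $M\ell''$ is the required trajectory.

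It remains to prove (2)⇒(3) and the bound on columns.

*Claim. If $\mathscr B$ has cut-offs and rank at least two, then $GF=1$ for some $F\in\mathcal M$ and some row $G$.*

For each $\lambda$, apply Lemma 3.3(2) to two orthonormal vectors of $K(\lambda)$. Write each resulting section as a real section plus $i$ times a real section, and expand their wedge. One of the four terms gives $f_\lambda,g_\lambda\in\mathcal M$ with

$$|f_\lambda(s)|,\ |g_\lambda(s)|\le\rho(\lambda)^C\rho(s)^C,\qquad|f_\lambda(\lambda)\wedge g_\lambda(\lambda)|\ge\tfrac14.$$

By Cauchy's estimate, the wedge is at least $1/8$ on the disc $D_\lambda$ of radius $\rho(\lambda)^{-C_1}$ about $\lambda$, where $C_1$ is independent of $\lambda$.

In each unit lattice square, take a grid whose mesh is comparable to the least of these radii on that square, and fine enough that its discs cover the square. By (2), the union $\Lambda$ of the grids satisfies $\sum_{\lambda\in\Lambda}\rho(\lambda)^{-C_2}<\infty$ for some $C_2$. The sections

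$$\rho(\lambda)^{-C-C_2}f_\lambda,\qquad\rho(\lambda)^{-C-C_2}g_\lambda\qquad(\lambda\in\Lambda)$$

therefore satisfy the hypotheses of Lemma 4.1. The resulting sum $F$ lies in $\mathcal M$, because its partial sums do and $\mathscr B$ is closed. This proves the claim.

We now induct on the rank $m$.

*Rank zero.* Every compactly supported trajectory has zero transform, so $\mathscr B=0$ by Lemma 3.3(1).

*Rank one.* Apply the claim to $\mathscr B\oplus\mathscr B$. This gives $F_1,F_2\in\mathcal M$ and rows $G_1,G_2$ with $G_1F_1+G_2F_2=1$. Put

$$P=F_1G_1+F_2G_2.$$

Then $\operatorname{im}P\subseteq\operatorname{im}(F_1\;F_2)\subseteq\mathscr B$. The matrix $P(s)$ has trace one and range in the line $K(s)$, so it is the identity on that line. Hence $P$ fixes every compactly supported trajectory, and by density it fixes all of $\mathscr B$. So $P$ is idempotent and $\mathscr B=\operatorname{im}P=\operatorname{im}(F_1\;F_2)$.

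*Rank at least two.* Take $F,G$ from the claim, and put

$$\mathscr B'=\mathscr B\cap\ker G=(1-FG)\mathscr B.$$

The first expression shows that $\mathscr B'$ is a behaviour with fibres of dimension $m-1$. The second shows that it has cut-offs. By induction, $\mathscr B'=\operatorname{im}P'=\operatorname{im}M'$, with $P'$ idempotent and $M'$ having at most $m$ columns.

Now $P=FG+P'(1-FG)$ maps $\mathcal E^q$ into $\mathscr B$ and fixes $\mathscr B$. Also $\mathscr B=\operatorname{im}(F\;M')$. ∎

In particular, a controllable behaviour is the cospan $\ker(1-P)$. So controllability forces a description by finitely many equations of bounded memory.

### 4.3 Flatness

A behaviour is **flat** if it equals $F\mathcal E^m$ for a matrix $F$ with a left inverse $G$. The $m$ signals $Gw$ are then unconstrained and determine $w$. In finite dimensions every controllable system is flat. Here there is exactly one obstruction.

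**Theorem 4.3.** *Every finitely generated projective $\mathcal A$-module $S$ of rank $m\ge1$ satisfies $S\cong\mathcal A^{m-1}\oplus\bigwedge^mS$.*

*Proof.* Let $S$ be the column module of an idempotent $P$, and suppose $m\ge2$. The principal $2\times2$ minors of $P(s)$ sum to $\binom m2\ge1$. So the columns of $P$ satisfy the hypotheses of Lemma 4.1, and $\mathcal A$ splits off $S$.

By induction, $S\cong\mathcal A^{m-1}\oplus L$ with $L$ of rank one. Taking $m$th exterior powers gives $L\cong\bigwedge^mS$. ∎

**Corollary 4.4.** *The category of controllable behaviours and continuous linear shift-commuting maps is equivalent to the idempotent completion of $\mathsf{Mat}\,\mathcal A$. A controllable behaviour of rank $m\ge1$ is determined up to isomorphism by $m$ and $\bigwedge^m\mathcal M$. It is flat iff $\bigwedge^m\mathcal M$ is free.*

*Proof.* By Theorem 4.2, the objects are the images of idempotents. A map out of $\operatorname{im}P$ becomes a matrix when composed with $P$. This gives the equivalence. The module of sections of $\operatorname{im}P$ is the column module of $P$, so Theorem 4.3 gives the rest. ∎

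**Example 4.5 (controllable but not flat).** Put

$$h_1(s)=\prod_{k\ge1}\Big(1+\frac{s^2}{4^k}\Big),\qquad h_2(s)=\prod_{k\ge1}\Big(1+\frac{s^2}{(2^k+\frac12)^2}\Big),$$

$$P=\begin{pmatrix}h_1\\h_2\end{pmatrix}\begin{pmatrix}-\dfrac{\sinh^2\pi s}{h_1}&\dfrac{\cosh^2\pi s}{h_2}\end{pmatrix}.$$

The entries of $P$ lie in $\mathcal A$ (Appendix A.1). Since $P$ has rank one and trace one, it is idempotent. So $\operatorname{im}P$ is a controllable behaviour. Its fibre is spanned by the nowhere vanishing vector $(h_1(s),h_2(s))$.

If it were flat, it would have a nowhere vanishing section in $\mathcal A^2$. The first component would have exactly the zeros of $h_1$. By Hadamard's theorem it would equal $ce^{as}h_1$ with $a,c$ real, and so $h_1\in\mathcal A$. But the product formula gives

$$|h_1(3\cdot2^Ni)|\ge c'\,2^{N(N-1)}$$

for some $c'>0$. This exceeds every fixed power of $\rho(3\cdot2^Ni)$ for large $N$, a contradiction.

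For systems given by equations, the following lemma often removes the obstruction.

**Lemma 4.6.** *Suppose the $p\times p$ minors of $R\in\mathcal A^{p\times q}$ generate a nonzero principal ideal $(d)$. Then $R=(D\;\,0)\,U$, where $U$ is invertible and $D$ is square with $(\det D)=(d)$.*

*Proof.* Write $d=\sum c_I\det R_I$, where $I$ runs over the sets of $p$ columns. Let $E_I$ be the corresponding coordinate inclusion, and put $X=\sum c_IE_I\operatorname{adj}(R_I)$. Then $RX=d\cdot1$.

By Cramer's rule, every entry of $XR$ lies in $(d)$. So $P=XR/d$ is an idempotent over $\mathcal A$ of rank $p$, and $RP=R$. Let $S$ and $S'$ be the row modules of $P$ and $1-P$.

The wedge of the rows of $R$ is $dh$, where the coordinates of $h$ generate $\mathcal A$. The module $\bigwedge^pS$ is a rank one direct summand of a free module, and contains $dh$. Hence it equals $\mathcal Ah$. Since $\bigwedge^pS\otimes\bigwedge^{q-p}S'\cong\mathcal A$, the module $\bigwedge^{q-p}S'$ is free too.

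By Theorem 4.3, both $S$ and $S'$ are free. Take their bases as the rows of $U$. The rows of $R$ lie in $S$, so $R=(D\;\,0)U$. Finally, $U$ does not change the ideal of maximal minors. ∎

### 4.4 Control and interconnection

**Theorem 4.7.** *Let $R\in\mathcal A^{p\times q}$ be surjective, for instance a matrix of exponential polynomials of full row rank. The following are equivalent.*

1. *$\ker R$ is controllable.*
2. *$\max_I|\det R_I|\gtrsim1$.*
3. *$R$ consists of the first $p$ rows of an invertible matrix.*
4. *$\ker R$ is flat.*

*Proof.* Assume (1). By Theorem 4.2, $\ker R=\operatorname{im}P=\ker(1-P)$ for an idempotent $P$. Lemma 3.2 gives $1-P=XR$. Then $RXR=R$, so $RX=1$ by surjectivity. The Cauchy–Binet formula now gives (2).

Theorem 2.1 and Lemma 4.6 give (2)⇒(3). Under (3), the last $q-p$ columns of the inverse matrix have a left inverse and have image $\ker R$, which gives (4). Finally, (4)⇒(1) by Theorem 4.2. ∎

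An interconnection $\mathscr B_1\cap\mathscr B_2$ is **regular** if $\mathscr B_1+\mathscr B_2=\mathcal E^q$. Its controllability depends only on how transversally the fibres meet.

**Corollary 4.8.** *A regular interconnection of controllable behaviours $\mathscr B_1,\mathscr B_2$ is controllable iff there is a constant $C$ such that, for every $s$, every unit vector of $\mathbb C^q$ is a sum $a_1+a_2$ with $a_j\in K_j(s)$ and $|a_j|\le\rho(s)^C$.*

*Proof.* Write $\mathscr B_j=\operatorname{im}P_j$ with $P_j$ idempotent. By regularity, $R=(P_1\;\,{-P_2})$ is surjective. The map $(w,u,v)\mapsto(w+u,w+v)$ is an isomorphism

$$(\mathscr B_1\cap\mathscr B_2)\oplus\ker P_1\oplus\ker P_2\longrightarrow\ker R,$$

with inverse $(x,y)\mapsto(P_1x,\,x-P_1x,\,y-P_2y)$. The last two summands are controllable. So the interconnection is controllable iff $\ker R$ is.

All singular values of $R(s)$ are $\lesssim1$, and their product is the Euclidean norm of the vector of maximal minors. Hence Theorem 4.7(2) says that the least singular value is $\gtrsim1$. Since $|P_j|\lesssim1$ and $P_j(s)$ projects onto $K_j(s)$, this is the stated condition. ∎

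**Example 4.9.** Consider system (1) with $\tau_2/\tau_1$ a Liouville number. At $s=2\pi ik/\tau_1$ with $k\ge1$, we have $f_1(s)=0$ and $\rho(s)=O(k)$. Along a subsequence, $f_2(s)$ decays faster than every power of $k$. So (1) is not controllable, by Theorem 4.7.

The column $F=(f_2,f_1)^{\mathsf T}$ is injective, since a continuous function with two incommensurate periods and mean zero vanishes. If its image were closed, it would be the image of an idempotent $P$. Then $F^{-1}P$ would be continuous, hence a left inverse of $F$ over $\mathcal A$. This contradicts the same estimate.

## 5. Signal flow graphs with delays

We now show that the failures in Example 4.9 are confined to a null set of delay lengths, whatever the graph.

### 5.1 Syntax

Take the generators of [FSR] over $\mathbb R$, but read $s$ as differentiation, so that its mirror image is an integrator. Add delay generators $z_1,\dots,z_n$ and their mirror images.

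For $f\in\mathbb R[s,z_1,\dots,z_n]$ and $\tau\in(0,\infty)^n$, write

$$f_\tau(s)=f(s,e^{-\tau_1s},\dots,e^{-\tau_ns}).$$

This substitution is injective when the $\tau_j$ are linearly independent over $\mathbb Q$, as they are for almost all $\tau$.

Naming the signal on each wire of a graph gives polynomial matrices $A$ and $M$. The trajectories at its terminals form the set

$$\mathscr B_\tau=\{w\in\mathcal E^q: A_\tau w=M_\tau\ell\text{ for some smooth }\ell\}. \tag{4}$$

As we have seen, this set need not be closed.

### 5.2 Almost all delays

We need a Łojasiewicz inequality of a familiar kind. A proof is in Appendix A.2.

**Lemma 5.1.** *If $h$ is a nonzero exponential polynomial with zero set $Z$, then $|h(s)|\gtrsim\min(1,\operatorname{dist}(s,Z))^N$ for some $N$.*

For a finite set $\Phi$ of polynomials, put $|\Phi_\tau|=\max_{f\in\Phi}|f_\tau|$.

**Proposition 5.2.** *Let $\Phi\subset\mathbb R[s,z_1,\dots,z_n]$ be finite, with greatest common divisor $1$. For almost all $\tau$, the function $|\Phi_\tau|$ has no zero in $\mathbb C\setminus\{0\}$, and $|\Phi_\tau|\gtrsim1$ on $|s|\ge1$.*

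*Proof.* We induct on $n$. The case $n=0$ is Bézout's identity in $\mathbb R[s]$.

Let $n\ge1$ and $\mathcal R=\mathbb R[s,z_1,\dots,z_{n-1}]$. By Gauss' lemma, $\Phi$ has no common factor in $\operatorname{Frac}(\mathcal R)[z_n]$. So the ideal generated by $\Phi$ contains a nonzero $h\in\mathcal R$. Let $\Psi\subset\mathcal R$ be the set of coefficients of the members of $\Phi$ as polynomials in $z_n$. It also has greatest common divisor $1$.

Fix a rationally independent $\tau'=(\tau_1,\dots,\tau_{n-1})$ for which the conclusion holds for $\Psi$. The conclusion for $\Phi$ defines a Borel set of $\tau$. By Fubini's theorem, it suffices to prove it for almost all $\tau_n$ in an arbitrary interval $(0,L]$.

Let $Z$ be the zero set of $h_{\tau'}$. It contains every zero of $|\Phi_\tau|$, and it *does not depend on $\tau_n$*. Since $h_{\tau'}$ has exponential type, $\sum_{\lambda\in Z}\rho(\lambda)^{-2}<\infty$.

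*No zeros.* Let $\lambda\in Z\setminus\{0\}$. Choose $f\in\Phi$ such that

$$g_\lambda(z)=f(\lambda,e^{-\tau_1\lambda},\dots,e^{-\tau_{n-1}\lambda},z)$$

has a coefficient of modulus $|\Psi_{\tau'}|(\lambda)>0$. Only countably many $\tau_n$ make $e^{-\tau_n\lambda}$ a root of $g_\lambda$. Discarding these for every $\lambda$ proves the first assertion.

*A lower bound on $Z$.* Let $\lambda\in Z$ with $|\lambda|\ge1$; here $\lesssim$ refers to $\rho(\lambda)$. The polynomial $g_\lambda$ has bounded degree and a coefficient that is $\gtrsim1$. So if $\beta_1,\beta_2,\dots$ are its roots,

$$|g_\lambda(z)|\gtrsim\prod_k\frac{|z-\beta_k|}{\max(1,|\beta_k|)}\gtrsim\prod_k\min(1,|z-\beta_k|)\qquad\text{for }|z|\le\rho(\lambda)^L.$$

Divide $[0,L]$ into $O(|\lambda|)$ intervals of length at most $1/(2|\lambda|)$. For $u,v$ in one such interval,

$$|e^{-u\lambda}-e^{-v\lambda}|\ge\tfrac12\rho(\lambda)^{-L}|\lambda|\,|u-v|.$$

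Hence the set of $\tau_n$ for which $e^{-\tau_n\lambda}$ is within $\delta$ of some $\beta_k$ has measure $\lesssim\delta$.

Take $\delta=\rho(\lambda)^{-C}$, with $C$ large enough that these measures are summable over $\lambda$. By the Borel–Cantelli lemma, almost every $\tau_n$ satisfies $|\Phi_\tau|(\lambda)\gtrsim1$ for all but finitely many of these $\lambda$. The remaining values are nonzero, so they are absorbed by enlarging the constant.

*A lower bound everywhere.* Fix such a $\tau_n$. By the derivative bound, $|\Phi_\tau|\gtrsim1$ on the discs of radius $\rho(\lambda)^{-C'}$ about these points $\lambda$, for some $C'$. If $|s|\ge2$ and $s$ lies outside the discs, then $\operatorname{dist}(s,Z)\gtrsim1$. There Lemma 5.1 gives $|\Phi_\tau|\gtrsim|h_{\tau'}|\gtrsim1$. The annulus $1\le|s|\le2$ is compact and contains no zero. ∎

Now let $\Phi$ be any finite set of polynomials, not all zero, with greatest common divisor $d$. For each $f\in\Phi$, expand $(f/d)_\tau$ as a series in $\mathbb R[\tau_1,\dots,\tau_n][[s]]$. Let $\nu$ be the least power of $s$ occurring in these series, and define

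$$\Delta(\Phi)=s^\nu d.$$

This polynomial does not depend on $\tau$, and it is computable when $\Phi$ has rational coefficients.

**Corollary 5.3.** *For almost all $\tau$, the $f_\tau$ with $f\in\Phi$ generate the principal ideal $(\Delta(\Phi)_\tau)$ of $\mathcal A$.*

*Proof.* The functions $(f/d)_\tau/s^\nu$ lie in $\mathcal A$. For $\tau$ outside a proper algebraic set, one of them is nonzero at $0$. By Proposition 5.2, their maximum modulus is therefore $\gtrsim1$ on all of $\mathbb C$, for almost all $\tau$. Apply Theorem 2.1. ∎

### 5.3 Corelations

Given a graph with equations (4), let $r$ be the rank of $M$ and $r+p$ the rank of $(M\;A)$, both over $\mathbb R(s,z)$. Choose $r$ independent columns $M_0$ of $M$. Choose $p$ columns $A_0$ of $A$ such that $(M_0\;A_0)$ has independent columns. Let

- $\Phi_1$ be the set of maximal minors of $M_0$;
- $\Phi_2$ be the set of maximal minors of $(M_0\;A_0)$;
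- $\Phi_3$ be the set of minors of $(M_0\;A)$ of size $r+p$ that use every column of $M_0$.

An empty determinant is $1$. Define the rational function $\chi=\Delta(\Phi_3)/\Delta(\Phi_1)$. Call a rational function a **pure delay** if it equals $cz^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Z^n$.

**Theorem 5.4.** *For each signal flow graph, the following hold for almost all $\tau$.*

1. *$\mathscr B_\tau=\ker R$ for a surjective $R\in\mathcal A^{p\times q}$, unique up to an invertible left factor. In particular, $\mathscr B_\tau$ is closed and is a jointly epic cospan, that is, a corelation.*
2. *$\chi_\tau$ lies in $\mathcal A$, and $R=(Q\;\,0)V$ with $V$ invertible and $(\det Q)=(\chi_\tau)$. Thus $\mathscr B_\tau\cong\ker Q\oplus\mathcal E^{q-p}$.*
3. *The following are equivalent: $\mathscr B_\tau$ is controllable; it is flat; $R(s)$ has rank $p$ for every $s\in\mathbb C$; $\chi$ is a pure delay.*

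*Proof.* Take a rationally independent $\tau$ for which Corollary 5.3 holds for $\Phi_1,\Phi_2,\Phi_3$. We omit the subscript $\tau$ on matrices.

By the transpose of Lemma 4.6, there is an invertible $U$ with $UM_0=\binom D0$ and $(\det D)=(\Delta(\Phi_1)_\tau)$. The other columns of $M$ depend linearly on those of $M_0$, so

$$U(M\;A)=\begin{pmatrix}M_1&A_1\\0&A_2\end{pmatrix}.$$

The matrix $M_1$ contains $D$, so it is surjective by Theorem 2.2. The first block of equations can therefore always be solved for $\ell$. Hence $\mathscr B_\tau=\ker A_2$.

Invertible row operations preserve the ideal of maximal minors taken from a fixed set of columns. So the ideal generated by $\Phi_2$ is $\det D$ times the ideal of maximal minors of the $p$ columns of $A_2$ corresponding to $A_0$. Since $\mathcal A$ is a domain, the latter ideal is principal. As $A_2$ has rank $p$, a second use of Lemma 4.6 turns $A_2$ into $\binom R0$, where $R$ has $p$ rows.

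In the same way, the ideal generated by $\Phi_3$ is $\det D$ times the ideal of maximal minors of $R$. That ideal is therefore $(\chi_\tau)$, and Lemma 4.6 gives (2).

Since $\chi_\tau$ divides a nonzero exponential polynomial, $Q$ and $R$ are surjective. If $R'$ is another surjective matrix with the same kernel, Lemma 3.2 gives $R'=XR$ and $R=YR'$. Surjectivity makes $X$ and $Y$ mutually inverse. This proves (1).

For (3), controllability forces $R(s)$ to have constant rank, by Lemma 3.3(3). By (2), constant rank means that $\chi_\tau$ has no zeros, so that it is a unit. Then $Q$ is invertible and $\mathscr B_\tau$ is flat, hence controllable.

Finally, suppose $f_\tau=ce^{as}g_\tau$ for nonzero polynomials $f,g$. Comparing exponents gives $a\in\sum\mathbb Z\tau_j$, so $f/g$ is a pure delay. Thus $\chi_\tau$ is a unit iff $\chi$ is a pure delay. ∎

**Corollary 5.5.** *Controllability of a signal flow graph holds either for almost all $\tau$ or for almost none. The same is true of inclusion, and of equality, between the behaviours of two graphs. When the gains are rational, it is decidable which case occurs.*

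*Proof.* For controllability, compute $\chi$ and apply Theorem 5.4(3).

For inclusion, $\mathscr B_\tau\subseteq\mathscr B'_\tau$ iff $\mathscr B_\tau=\mathscr B_\tau\cap\mathscr B'_\tau$. Stacking the equations of the two graphs puts this intersection in the form (4). Let $R,p,\chi$ be the data of $\mathscr B_\tau$, and $\tilde R,\tilde p,\tilde\chi$ those of the intersection.

By Lemma 3.2, $R=X\tilde R$. The two behaviours are equal iff $X$ is invertible. When $p=\tilde p$, comparing minors shows that $\det X$ is $\chi_\tau/\tilde\chi_\tau$ up to a unit. So, for almost all $\tau$, inclusion holds iff $p=\tilde p$ and $\chi/\tilde\chi$ is a pure delay. This condition does not involve $\tau$, and can be checked by polynomial arithmetic. ∎

For example, system (1) has equations $w_1=s\ell_1$, $w_2=s\ell_2$ and $(1-z_1)\ell_1=(1-z_2)\ell_2$. Here $\Delta(\Phi_1)=\Delta(\Phi_3)=s^2$. So $\chi=1$, and the system is flat for almost all $\tau$.

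### 5.4 Feedback

Consider the retarded system $\dot x=A_\tau x+B_\tau u$ with $m\ge1$ inputs, where $A$ and $B$ are real polynomial matrices in $z_1,\dots,z_n$. Put $R=(sI-A_\tau\;\;{-B_\tau})$. For commensurate delays, the rank test permits finite spectrum assignment [Wa]. We obtain a version for almost all delays.

**Corollary 5.6.** *For almost all $\tau$ the following holds. Suppose $R(s)$ has full row rank for every $s$, and let $\varphi\in\mathbb R[s]$ have sufficiently large degree. Then there is a controller $H=(H_1\;H_2)$ over $\mathcal A_+$ with $\det\binom RH=\varphi^m$, whose transfer function $-H_2^{-1}H_1$ is $O(1/|s|)$ on a right half-plane.*

*Proof.* By Corollary 5.3, the maximal minors of $R$ generate a principal ideal. Its generator has no zeros, so their maximum modulus is $\gtrsim1$.

This bound also holds with $\rho_+$ in place of $\rho$. Indeed, for large $c$ we have $|\det(sI-A_\tau)|\ge1$ on $\operatorname{Re}s\ge c$, and $\rho\le e^c\rho_+$ elsewhere.

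The proofs of Lemma 4.1, Theorem 4.3 and Lemma 4.6 use the weight only through (2) and Theorem 2.1. So they apply to $\mathcal A_+$, and give $H^0$ over $\mathcal A_+$ with $\det\binom R{H^0}=1$. Let $\binom ND$ be the last $m$ columns of the inverse matrix.

Start with $H=\varphi H^0$. Suppose $H_1=O(|s|^k)$ as $|s|\to\infty$ in $\operatorname{Re}s\ge0$, with $k\ge1$. Put $Y=(H_1-H_1(0))/s$. Subtracting $YR$ from $H$ replaces $H_1$ by

$$H_1(0)+YA_\tau=O(|s|^{k-1}).$$

After finitely many such steps, $H_1$ is bounded on that half-plane.

These steps preserve both $\det\binom RH=\varphi^m$ and $H_1N+H_2D=\varphi I$. On the half-plane, $N$ and $D$ grow polynomially, at a rate independent of $\varphi$. If $\deg\varphi$ is large enough, then $H_2^{-1}=D(\varphi I-H_1N)^{-1}=O(1/|s|)$. ∎

### 5.5 Comparison to earlier methods

For commensurate delays, [Gl] works in a Bézout ring of entire functions, which supplies matrix normal forms. Example 4.9 shows that no subring of $\mathcal A$ can play this role for all delays. Lemma 4.6 asks only that particular ideals of minors be principal, and Corollary 5.3 shows that they almost always are.

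Conditions like Theorem 4.7(2) are familiar from [VZ, GVZ, YW, Ya]. That theorem is the part of this paper closest to [YW, Ya], whose equations are assumed to have full row rank and a suitably invertible minor. Theorem 4.2 requires no equations at all. Recent frequency criteria such as [Fu] concern approximate controllability of particular classes of delay equations.

Common zeros of exponential polynomials are the subject of Shapiro's conjecture [Sh], and the ideals they generate are studied by Berenstein and Yger [BY]. Proposition 5.2 avoids the transcendence questions arising there by varying one delay at a time. The price is that it does not certify any particular $\tau$.

## 6. Conclusion

For closed linear time-invariant systems of smooth signals, controllability is the same as being a span. These controllable systems form the idempotent completion of $\mathsf{Mat}\,\mathcal A$, and they can fail to be flat only through a single rank one module. For signal flow graphs with almost any delay lengths, internal variables can be eliminated and the usual rank test decides controllability.

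We have not given an equational presentation of the prop of delay graphs. Nor does our argument cover signals on $\mathbb R^d$ with $d\ge2$, where cutting off an exponential no longer produces a compactly supported section in the same way.

## References

[BY] C. A. Berenstein and A. Yger. Ideals generated by exponential-polynomials. *Adv. Math.* 60, 1986.

[Eh] L. Ehrenpreis. Solution of some problems of division, II and IV. *Amer. J. Math.* 77, 1955, and 82, 1960.

[FSR] B. Fong, P. Sobociński and P. Rapisarda. A categorical approach to open and interconnected dynamical systems. arXiv:1510.05076.

[Fu] S. Fueyo. $L^q$ approximate controllability frequency criterion for linear difference delay equations with distributed delays. arXiv:2409.13777.

[Gl] H. Gluesing-Luerssen. A behavioral approach to delay-differential systems. *SIAM J. Control Optim.* 35, 1997.

[GVZ] H. Gluesing-Luerssen, P. Vettori and S. Zampieri. The algebraic structure of delay-differential systems: a behavioral perspective. *Kybernetika* 37, 2001.

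[Hö] L. Hörmander. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* 73, 1967.

[RW] P. Rocha and J. C. Willems. Behavioral controllability of delay-differential systems. *SIAM J. Control Optim.* 35, 1997.

[Se] J.-P. Serre. Modules projectifs et espaces fibrés à fibre vectorielle. *Séminaire Dubreil–Pisot*, 1957/58.

[Sh] H. S. Shapiro. The expansion of mean-periodic functions in series of exponentials. *Comm. Pure Appl. Math.* 11, 1958.

[VZ] P. Vettori and S. Zampieri. Controllability of systems described by convolutional or delay-differential equations. *SIAM J. Control Optim.* 39, 2000.

[Wa] K. Watanabe. Finite spectrum assignment and observer for multivariable systems with commensurate delays. *IEEE Trans. Automat. Control* 31, 1986.

[Wi] J. C. Willems. Paradigms and puzzles in the theory of dynamical systems. *IEEE Trans. Automat. Control* 36, 1991.

[Ya] Y. Yamamoto. Behavioral controllability and coprimeness for pseudorational transfer functions. *Systems Control Lett.* 95, 2016.

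[YW] Y. Yamamoto and J. C. Willems. Behavioral controllability and coprimeness for a class of infinite-dimensional systems. *Proc. IEEE CDC*, 2008.

## Appendix A. Proofs

### A.1 The entries in Example 4.5

Put $a_k=2^k$ and $b_k=2^k+\frac12$. The zeros $\pm ia_k$ of $h_1$ are zeros of $\sinh\pi s$, and the zeros $\pm ib_k$ of $h_2$ are zeros of $\cosh\pi s$. So $P$ is entire. It is also real on the real axis.

Remove the discs of radius $1/8$ about all these points. For each sign, $|s\mp ia_k|\ge2^{k-2}$ for all but at most one $k$, and likewise for $b_k$. So the sums $\sum_k|s\mp ia_k|^{-1}$ and $\sum_k|s\mp ib_k|^{-1}$ are uniformly bounded outside the discs. Now

$$\frac{h_2}{h_1}=\prod_k\frac{a_k^2}{b_k^2}\Big(1-\frac{i/2}{s-ia_k}\Big)\Big(1+\frac{i/2}{s+ia_k}\Big),$$

and $h_1/h_2$ has the analogous expression, with $\prod b_k^2/a_k^2<\infty$. Both ratios are therefore bounded outside the discs.

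Hence the entries of $P$ are $O(e^{2\pi|\operatorname{Re}s|})$ outside the discs. By the maximum principle, the same bound holds inside them. ∎

### A.2 Proof of Lemma 5.1

Choose a constant-coefficient differential equation in the variable $s$, with real characteristic roots, that $h$ satisfies. Let $W$ be its complex solution space and $N$ its order. Fix a norm on $W$. A nonzero element of $W$ vanishes to order less than $N$ at any point.

Translation by $\pm s_0$ acts on $W$ with norm at most $\rho(s_0)^C$, because the roots are real. Hence $\|h(s_0+\cdot)\|\gtrsim1$. It therefore suffices to find $c>0$ such that every unit vector $g\in W$ satisfies

$$|g(0)|\ge c\,r(g)^N,\qquad\text{where }r(g)=\min\big(1,\operatorname{dist}(0,g^{-1}(0))\big).$$

Suppose there is no such $c$. By compactness, there are unit vectors $g_j\to g$ with $r(g_j)>0$ and $|g_j(0)|/r(g_j)^N\to0$. Let $k<N$ be the order of $g$ at $0$.

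By Hurwitz's theorem, for large $j$ and on a fixed small disc,

$$g_j=u_j\prod_{l=1}^k(s-\lambda_{jl}),$$

where $\lambda_{jl}\to0$ and $u_j$ converges to $g/s^k$. The limit is nonzero at $0$. So for some $c'>0$,

$$|g_j(0)|\ge c'\,r(g_j)^k\ge c'\,r(g_j)^N,$$

a contradiction. ∎
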